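# Inverting the Optimal Sign Test for High Dimensional Location Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal sign test of Feng (2015) weights each spatial sign by the inverse norm of the observation. This article studies the estimator and the confidence region obtained by inverting that test. We prove that, with probability tending to one, the estimating equation has exactly $n+1$ roots. One is a local minimum of the sum of log distances, and the others are saddle points, one beside each observation. The result requires no relation between sample size and dimension, and it covers elliptical distributions with arbitrarily heavy tails. In high dimensions the local minimum is equivalent to the weighted mean that knows the scale of every observation, but a single very precise observation destroys it, at a sharp threshold. The confidence region has at least $n+1$ components and is at least as wide as the sample. Deleting the observation nearest to the hypothesized value removes all the spurious components.

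**Keywords**: Confidence region; High-dimensional data; Logarithmic potential; Multiple roots; Spatial sign.

## 1 Introduction

A location test usually comes with an estimator, the root of its score, and with a confidence region, the set of values it accepts. For high dimensional data, Feng (2015) placed the tests of Chen and Qin (2010) and Wang, Peng and Li (2015) in a family that weights each spatial sign by a function $K$ of the norm. He found that $K(t)=t^{-1}$ maximizes the local power in this family under elliptical symmetry; see also Feng, Liu and Ma (2021) and Feng (2026). The weights $K(t)=t$ and $K(t)=1$ lead to convex problems, solved by the mean and the spatial median. The optimal weight leads to
$$\sum_{i=1}^n\frac{X_i-\mu}{\|X_i-\mu\|^2}=0,\tag{1}$$
whose objective function $\sum_i\log\|X_i-\mu\|$ equals $-\infty$ at every observation. How many roots does (1) have, which of them estimates the location, and what set does the optimal test accept?

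Three lines of work bear on these questions.

The first is statistical. Yan, Zhao and Feng (2025) build a max-type test on (1), coupled with an equation for the marginal scales. They assume that the solution is unique, and note that existence, uniqueness and convergence of the algorithm are unproved. A classical precedent for counting roots is Reeds (1985), who showed that the number of false maxima of the Cauchy likelihood is asymptotically Poisson.

The second is deterministic. Bauer, Catanese and Di Scala (2015) proved that a generic configuration of $n$ points gives $h$ local minima and $n+h-1$ saddle points, and that $h$ can be arbitrarily large. They found $h=1$ for the regular simplex with at least four vertices.

The third concerns the plane, where the roots of (1) are the $n-1$ critical points of a complex polynomial. For random polynomials these pair with the zeros (Hanin, 2017; Kabluchko and Seidel, 2019; O'Rourke and Williams, 2019). We borrow this pairing idea. In higher dimensions, however, no degree fixes the number of roots, and the main task is to exclude all the others. To our knowledge, the exact number for a random sample has not been determined.

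In this article we show that it is $n+1$, uniformly in the dimension. The roots can therefore be told apart by the Hessian: the only local minimum is the desired estimator. We derive its expansion, prove that the usual iteration converges to it from a suitable start, and find when one additional observation makes it disappear. We then describe the confidence region, which contains a spurious ball next to every observation, and give a modification with guaranteed finite-sample coverage and no such balls.

## 2 Inversion of the Optimal Sign Test

### 2.1 Roots of the estimating equation

Let $X_i=\theta+\varepsilon_i$, $i=1,\dots,n$, be independent vectors in $\mathbb R^p$. As in the main text of Feng (2015), the marginal scales are taken as given. Put $V(x)=x/\|x\|^2$, $V_i(\mu)=V(X_i-\mu)$ and $r_i(\mu)=\|X_i-\mu\|$. For $\mu$ different from the observations, define
$$S(\mu)=\sum_iV_i(\mu),\qquad Q(\mu)=\sum_ir_i(\mu)^{-2},\qquad L(\mu)=\sum_i\log r_i(\mu).$$
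Then $\nabla L=-S$ and $\nabla^2L=QI_p-2\sum_iV_iV_i^T$. The optimal sign statistic for $H_0:\theta=\mu$ is $T(\mu)/\{n(n-1)\}$, where
$$T(\mu)=\sum_{i\ne j}V_i(\mu)^TV_j(\mu)=\|S(\mu)\|^2-Q(\mu).$$

The errors need not be identically distributed. Let
$$s_i^2=E\|\varepsilon_i\|^2<\infty,\qquad W=\sum_is_i^{-2},\qquad N=W\min_is_i^2 .$$
Thus $1/N$ is the largest share of the total precision $W$ held by one observation. Limits are taken along any sequence of models, in which $p$ may vary freely. We use three conditions.

* **(C1)** For all $i$ and $v$, the variable $v^T\varepsilon_i$ is symmetric and unimodal about zero.
* **(C2)** There are fixed $\gamma\in(2,3]$ and $B\ge1$ such that $E\|\varepsilon_i-y\|^{-\gamma}\le B(s_i+\|y\|)^{-\gamma}$ for all $i$ and $y$.
* **(C3)** $N\to\infty$.

Because the sequence of models is arbitrary, our results are uniform for given $B$ and $\gamma$. They may therefore be applied conditionally on random scales.

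In particular, let $\varepsilon_i=\xi_i\Sigma^{1/2}u_i$ be elliptical, with $u_i$ uniform on the unit sphere, $\xi_i>0$ and $\operatorname{tr}\Sigma=p\ge4$. Suppose that the three largest eigenvalues of $\Sigma$ leave out a fixed fraction of the trace. Appendix A shows that, given the radii, (C1) and (C2) hold with $s_i=\xi_i$, whatever the radial law. Condition (C3) becomes
$$\max_i\xi_i^{-2}\Big/\sum_i\xi_i^{-2}\xrightarrow{p}0.$$
No positive moment of $\xi_i$ is needed. Scale mixtures of normals are also covered for $p=3$.

**Theorem 1.** *Under (C1)–(C3), with probability tending to one, equation (1) has exactly $n+1$ roots $\hat\theta,\zeta_1,\dots,\zeta_n$.*

*(i) The Hessian of $L$ is positive definite at $\hat\theta$, and $\|\hat\theta-\theta\|=O_p(W^{-1/2})$.*

*(ii) At each $\zeta_i$ the Hessian has one negative and $p-1$ positive eigenvalues, and $W^{1/2}\min_i\|\zeta_i-\theta\|\xrightarrow{p}\infty$.*

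*(iii) With $F_i=\sum_{j\ne i}V(X_j-X_i)$,*
$$\max_i\frac{\|\zeta_i-X_i\|}{\|X_i-\theta\|}\xrightarrow{p}0,\qquad \max_i\frac{\|\zeta_i-X_i-V(F_i)\|}{\|\zeta_i-X_i\|}\xrightarrow{p}0 .$$

For $p\le2$ there are at most $n-1$ roots and no local minimum, so the theorem cannot extend below dimension three.

### 2.2 The central root

Let $H=E\nabla^2L(\theta)$. The sharper statements below use a high dimensional condition.

* **(C4)** Uniformly in $i$, $\lambda_{\max}\{\operatorname{cov}(\varepsilon_i)\}/s_i^2\to0$ and $\|\varepsilon_i\|/s_i\xrightarrow{p}1$.

In the elliptical model, (C4) holds when $\lambda_{\max}(\Sigma)=o(p)$. This is weaker than the condition $\operatorname{tr}(\Sigma^4)=o\{\operatorname{tr}^2(\Sigma^2)\}$ of Feng (2015).

**Theorem 2.** *Assume (C1)–(C3).*

*(i) We have $H\succeq WI_p/5$ and $\hat\theta-\theta=H^{-1}S(\theta)+o_p(W^{-1/2})$.*

*(ii) Let $\|\mu_0-\theta\|=O_p(W^{-1/2})$ and $\mu_{k+1}=\sum_ir_i(\mu_k)^{-2}X_i/Q(\mu_k)$. With probability tending to one, $\|\mu_{k+1}-\hat\theta\|\le\{1-1/(6B)\}\|\mu_k-\hat\theta\|$ for all $k$.*

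*(iii) If (C4) also holds, then*
$$\hat\theta=\frac1W\sum_i\frac{X_i}{s_i^2}+o_p(W^{-1/2}),\qquad W\|\hat\theta-\theta\|^2\xrightarrow{p}1 .$$

All remainders are in Euclidean norm. For a scale mixture of normals, the weighted mean in (iii) is the maximum likelihood estimator when all the scales are revealed. The sample mean has squared error larger by the factor $n^{-2}W\sum_is_i^2$, which is the sample version of the relative efficiency in Feng (2015). When this factor is bounded, the sample mean can serve as $\mu_0$.

The next result shows that (C3) cannot be replaced by $n\to\infty$.

**Theorem 3.** *Assume (C1)–(C4), and add to the sample a point $X_0$ with $W^{1/2}\|X_0-\hat\theta\|\xrightarrow{p}D$, where $D$ is a constant. With probability tending to one, the equation for these $n+1$ points has*

* *exactly $n+2$ roots, of which exactly one is a local minimum, if $D>2$;*
* *exactly $n$ roots, all of them saddle points, if $D<2$.*

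*If $X_0$ is an independent observation satisfying (C1) and (C4) with $s_0^2=c/W$, where $c>0$ is fixed, then $D^2=1+c$. This is also the value of $N$ for the enlarged sample.*

So when one observation is much more precise than each of the others, the estimator exists if that observation holds less than a quarter of the total precision. It ceases to exist if the share exceeds a quarter.

### 2.3 Confidence regions

Consider the region $\mathcal C=\{\mu\notin\{X_1,\dots,X_n\}:T(\mu)\le c(\mu)\}$, where, for a fixed $K$,
$$0\le c(\mu)\le K\Big\{\sum_{j\ne k}r_j(\mu)^{-2}r_k(\mu)^{-2}\Big\}^{1/2}.\tag{2}$$
The test of Feng (2015) has $c=n(n-1)z_\alpha\hat\sigma_n$, where we read a negative variance estimate as zero. Its estimator obeys $\hat\sigma_n^2\le8n^{-4}\sum_{j\ne k}r_j^{-2}r_k^{-2}$, so (2) holds for $\alpha\le1/2$ with $K=\sqrt8z_\alpha$.

Write $\mathbb B(x,r)$ for a closed ball, and let $d_i=\|\zeta_i-X_i\|$.

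**Theorem 4.** *Assume (C1)–(C3) and (2), and fix $a\in(0,1)$. With probability tending to one, $\mathcal C$ is the union of sets $\mathcal C_0,\dots,\mathcal C_n$ at positive distances from each other, with the following properties. The set $\mathcal C_0$ contains $\hat\theta$ and has diameter $O_p(W^{-1/2})$. For $i\ge1$,*
$$\mathbb B\{\zeta_i,(1-a)d_i\}\subset\mathcal C_i\subset\mathbb B\{\zeta_i,(1+a)d_i\},$$
*and $X_i$ lies in the closure of $\mathcal C_i$. Hence $\mathcal C$ has at least $n+1$ connected components, and its diameter is at least $\max_{i,j}\|X_i-X_j\|$.*

This does not conflict with the power formula of the test, which concerns one fixed hypothesis at a time. The spurious balls move with the data.

Each spurious ball is caused by a single observation, which suggests a remedy. Let $i(\mu)$ be the index of the observation nearest to $\mu$, taking the smallest index in case of ties. Let $T^-(\mu)$ be $T(\mu)$ computed without that observation. Let $c^-(\mu)$ be the $(1-\alpha)$ quantile of $T^-(\mu)$ when the $V_j(\mu)$ are multiplied by independent uniform signs. This is the classical randomization calibration, studied in high dimensions by Wang and Xu (2019). Put $\mathcal C^-=\{\mu:T^-(\mu)\le c^-(\mu)\}$.

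**Theorem 5.** *Under (C1) and (C2), $P(\theta\in\mathcal C^-)\ge1-\alpha$ for every $n$ and $p$. If (C3) also holds, then $\mathcal C^-$ lies within distance $O_p(W^{-1/2})$ of $\hat\theta$. If (C4) holds as well, then for every $a\in(0,1)$, with probability tending to one,*
$$\mathbb B\{\hat\theta,(1-a)W^{-1/2}\}\subset\mathcal C^-\subset\mathbb B\{\hat\theta,(1+a)W^{-1/2}\}.$$

To first order, this is the radius of the confidence ball around the weighted mean with known scales.

## 3 Examples

The elliptical distributions simulated in Feng (2015) are scale mixtures of normals. Table 1 gives $N$, conditionally on the mixing scales, for these families and for the multivariate Laplace law. Theorem 1 applies to all of them for $p\ge3$, under the eigenvalue condition of Appendix A. The Laplace law is covered although $E(s_i^{-2})=\infty$.

**Table 1.** Size of $N$, in probability, as $n\to\infty$.

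| Distribution | $N$ |
|---|---|
| Normal | $n$ |
| Multivariate $t$ with $v$ degrees of freedom | $\sim nv/(2\log n)$ |
| $(1-\kappa)N(\theta,\Sigma)+\kappa N(\theta,\sigma^2\Sigma)$, $\sigma>1$ | $\sim n(1-\kappa+\kappa/\sigma^2)$ |
| Laplace ($s_i^2$ exponential) | of order $\log n$ |

Suppose now that all $s_i$ equal $s$ and that (C4) holds. Then $\mathcal C$ has diameter at least $\{\sqrt2+o_p(1)\}s$, while $\mathcal C^-$ has diameter $\{2+o_p(1)\}s/\sqrt n$. Deleting one observation thus shrinks the diameter by a factor of at least about $\sqrt{n/2}$.

When $p$ is very large, such a sample is close to a regular simplex. For the exact simplex, $X_i+V(F_i)=X_i+2(\bar X-X_i)/(n-1)$. This is precisely the saddle point found in Proposition 7.3 of Bauer, Catanese and Di Scala (2015).

## 4 Discussion

The inverse norm weight does define an estimator, but as the unique local minimum of $L$ away from the data. It is neither a global minimizer nor the unique root of (1). The singularity of the weight also splits the confidence region, and deleting one observation repairs this.

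Several questions remain. Our results apply conditionally when the marginal scales are estimated from an independent sample, provided the rescaled errors satisfy the conditions. We have not treated the joint location and scale equations of Yan, Zhao and Feng (2025). For $p=3$ we do not cover every radial law, and for bounded $N$ we have settled only the case in Theorem 3. Finally, Theorem 5 describes the modified region to first order, and we have not derived the local power of the modified test.

## Appendix A: Elliptical distributions

**Proposition 1.** *Let $\Sigma$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$ and trace $p$, and let $Z=p^{-1/2}\Sigma^{1/2}z$. Assume either that $z$ is uniform on the sphere of radius $\sqrt p$ and $m=4$, or that $z$ is standard normal and $m=3$. Suppose $p\ge m$ and $\sum_{k\ge m}\lambda_k\ge c_0p$ with $c_0>0$. Then every positive multiple of $Z$ satisfies (C1) and (C2), with $\gamma=5/2$ and $B$ depending only on $c_0$. If $\lambda_1=o(p)$, it also satisfies (C4).*

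*Proof.* The conditions are scale invariant, and $E\|Z\|^2=1$. Every projection of $Z$ is normal or a multiple of a variable with density proportional to $(1-x^2)^{(p-3)/2}$. This gives (C1). Condition (C4) follows from $\operatorname{cov}(Z)=\Sigma/p$ and $\operatorname{var}(\|Z\|^2)\le2\operatorname{tr}(\Sigma^2)/p^2\le2\lambda_1/p$.

For (C2), take $\Sigma$ diagonal and write $\|Z-y\|^2=\sum_k(\lambda_k/p)(z_k-y_k')^2$. Each residue class of indices modulo $m$ has total weight $\sum\lambda_k/p\ge c_0/m$. Choose one index $k_l$ from each class, independently, with probabilities proportional to $\lambda_k$. Then $\|Z-y\|^2$ is at least $c_0/m$ times the average of $\sum_{l=1}^m(z_{k_l}-y'_{k_l})^2$ over this choice. With $\beta=11/4$, Jensen's inequality gives
$$\sup_yE\|Z-y\|^{-\beta}\le(m/c_0)^{\beta/2}\sup_{w\in\mathbb R^m}E\|(z_1,\dots,z_m)-w\|^{-\beta}.$$

In the normal case the last supremum is finite because $\beta<3$. In the spherical case write $(z_1,\dots,z_4)=Rv$, with $v$ uniform on the unit sphere of $\mathbb R^4$ and independent of $R$. Again because $\beta<3$, we have $\sup_wE\|v-w\|^{-\beta}<\infty$. Moreover $R^2\chi_p^2/p\sim\chi_4^2$ for an independent $\chi_p^2$, so $ER^{-\beta}\le E(\chi_4^2)^{-\beta/2}$ by Jensen's inequality.

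Thus $\sup_yE\|Z-y\|^{-\beta}\le C$, which proves (C2) for $\|y\|\le1$. By convexity, $E\|Z\|^{28}\le Ez_1^{28}\le C$. For $\|y\|>1$, Hölder's inequality now yields
$$E\|Z-y\|^{-5/2}\le(2/\|y\|)^{5/2}+C\,P(\|Z\|>\|y\|/2)^{1/11}\le C\|y\|^{-5/2}.\qquad\square$$

## Appendix B: Technical Details

Take $\theta=0$ and $s_1\le\dots\le s_n$. Constants $C$ depend only on $B$ and $\gamma$, and $C_\delta$ may also depend on $\delta$. We abbreviate "with probability tending to one" to w.h.p.

By (C1), $X_i$ and $-X_i$ have the same law. By (C2), the observations are almost surely distinct and $E\|X_i-y\|^{-2}\le B(s_i+\|y\|)^{-2}$. The map $V$ is an involution, and its derivative $DV(x)$ has eigenvalue $-\|x\|^{-2}$ once and $\|x\|^{-2}$ with multiplicity $p-1$.

Define
$$G(\rho)=\sum_j\frac{\rho^2}{\rho^2+s_j^2},\qquad M=N^{(\gamma-2)/(4\gamma)},\qquad\rho_0=MW^{-1/2},\qquad\mathcal B_0=\mathbb B(0,\rho_0).$$
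The function $G$ is increasing, and $G(t\rho)\le t^2G(\rho)$ for $t\ge1$. Since $\rho_0\le s_1$, we have $G(\rho_0)\ge M^2/2\to\infty$. Also
$$\sum_jE\|X_j\|^{-\gamma}\le BW^{\gamma/2}N^{1-\gamma/2},\qquad\text{and hence}\qquad\min_j\|X_j\|/\rho_0\xrightarrow{p}\infty,\tag{3}$$
by Markov's inequality and $M^\gamma N^{1-\gamma/2}\to0$.

### B1: The mean of the score

We use two classical facts (Dharmadhikari and Joag-Dev, 1988). A sum of independent symmetric unimodal variables is symmetric unimodal. A symmetric unimodal variable has the law of $AU$, with $A\ge0$ independent of $U$, and $U$ uniform on $[-1,1]$.

**Lemma 1.** *For all $\mu$ and $h>0$,*
$$E\frac{\mu^T(\mu-X_j)}{\|\mu-X_j\|^2+h^2}\ge\frac2\pi\cdot\frac{\|\mu\|^2}{\|\mu\|^2+3s_j^2+3h^2}.$$
*Moreover, $H\succeq\{2/(3\pi)\}WI_p\succeq WI_p/5$.*

*Proof.* Let $\ell(y)=E\log|y-U|$. For $|y|\neq1$,
$$y\ell'(y)=\frac y2\log\Big|\frac{y+1}{y-1}\Big|\ge\min(y^2,1).$$
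Hence $\ell(ty)-\ell(y)\ge(\log t)\,y^2/(1+y^2)$ for $t>1$. If $Y=AU$ has a bounded density and finite variance, then $EA^2=3EY^2$, and Jensen's inequality gives
$$E\log|ty-Y|-E\log|y-Y|\ge(\log t)\,E\frac{y^2}{y^2+A^2}\ge(\log t)\frac{y^2}{y^2+3EY^2}.\tag{4}$$

Let $(g,g_0)$ be standard normal in $\mathbb R^{p+1}$ and independent of $X_j$. Put $y=g^T\mu$ and $Y=g^TX_j+hg_0$. Conditioning on $X_j$ shows that
$$\Phi_h(t\mu):=\tfrac12E\log(\|t\mu-X_j\|^2+h^2)=E\log|ty-Y|-E\log|g_0|.$$
Given $g$, the variable $Y$ is symmetric unimodal with a bounded density. Apply (4) conditionally on $g$, take expectations and let $t\downarrow1$. By the Cauchy–Schwarz inequality,
$$\mu^T\nabla\Phi_h(\mu)\ge E\frac{y^2}{y^2+3E(Y^2\mid g)}\ge\frac{(E|y|)^2}{Ey^2+3EY^2}.$$
Since $EY^2=s_j^2+h^2$, this is the first claim.

The function $\Phi_h$ is smooth and even. Letting $\mu\to0$ gives $\nabla^2\Phi_h(0)\succeq2I_p/\{3\pi(s_j^2+h^2)\}$. Now let $h\to0$, using domination by a multiple of $\|X_j\|^{-2}$, and sum over $j$. $\square$

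### B2: The score outside the central ball

Fix $\delta\in(0,1)$. For $\rho=\|\mu\|\ge\rho_0$, let $\tau$ be the element of $\{2^k\rho_0:k\ge0\}$ with $\tau\le\rho<2\tau$. Put
$$f_\mu(x)=\frac{\mu^T(\mu-x)}{\|\mu-x\|^2+\delta^2\tau^2},\qquad\hat G(\rho)=\sum_j\frac{\rho^2}{\rho^2+\|X_j\|^2}.$$

**Lemma 2.** *W.h.p., for all $\mu$ with $\rho=\|\mu\|\ge\rho_0$,*
$$\sum_jf_\mu(X_j)\ge G(\rho)/7,\qquad\hat G(\rho)\le12B\,G(\rho).$$

*Proof.* Fix $\tau$ and rescale so that $\tau=1$. We use the stereographic map
$$\omega(x)=\frac{(2x,\|x\|^2-1)}{\|x\|^2+1}$$
onto the unit sphere of $\mathbb R^{p+1}$, a device familiar from Cauchy likelihoods (McCullagh, 1996). Direct calculation gives
$$f_\mu(x)=\frac{a_0-a^T\omega(x)}{b_0-b^T\omega(x)},$$
where, with $w=\rho^2+\delta^2$,
$$a_0=\tfrac12\rho^2,\quad a=\tfrac12(\mu,\rho^2),\quad b_0=\tfrac12(w+1),\quad b=\big(\mu,\tfrac12(w-1)\big).$$
Here $a_0\le2$, $\|a\|\le3$, $1\le b_0\le3$ and $b_0^2-\|b\|^2=\delta^2$. Thus $\|b\|/b_0\le q:=(1-\delta^2/9)^{1/2}<1$. Expanding the denominator as a geometric series,
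$$f_\mu(x)=a_0/b_0+\sum_{k\ge1}\langle A_k(\mu),\omega(x)^{\otimes k}\rangle,\qquad\|A_k(\mu)\|\le5q^{k-1},$$
where tensors carry the Euclidean norm.

Let $Y_k=\sum_j\{\omega(X_j)^{\otimes k}-E\omega(X_j)^{\otimes k}\}$ and $\Delta_\tau=5\sum_kq^{k-1}\|Y_k\|$. Then $\sum_jf_\mu(X_j)$ differs from its mean by at most $\Delta_\tau$, simultaneously for $\tau\le\|\mu\|<2\tau$. The same bound holds for $\hat G(\tau)$, because $1/(1+\|x\|^2)=\{1-\omega_{p+1}(x)\}/2$.

For unit vectors, $\|\omega^{\otimes k}-\omega'^{\otimes k}\|\le k\|\omega-\omega'\|$. The squared distances from $\omega(x)$ to the two poles are at most $4\|x\|^2$ and $4\|x\|^{-2}$. Bounding each variance by the second moment about the tensor power of the better pole gives $E\|Y_k\|^2\le4Bk^2\sum_j\min(s_j^2,s_j^{-2})$. By Minkowski's inequality, in the original units,
$$E\Delta_\tau^2\le C_\delta\sum_j\min(s_j^2/\tau^2,\tau^2/s_j^2)\le\tfrac{10}3C_\delta\{G(2\tau)-G(\tau)\}.$$
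The last step uses $G(2\tau)-G(\tau)=\sum_j3\tau^2s_j^2/\{(4\tau^2+s_j^2)(\tau^2+s_j^2)\}$.

Since $G(2\tau)\le4G(\tau)$, the sum over all scales telescopes:
$$E\sup_\tau\frac{\Delta_\tau^2}{G(\tau)^2}\le C_\delta\sum_\tau\Big\{\frac1{G(\tau)}-\frac1{G(2\tau)}\Big\}\le\frac{C_\delta}{G(\rho_0)}\to0 .$$
Lemma 1 with $h=\delta\tau\le\rho$ gives $\sum_jEf_\mu(X_j)\ge G(\rho)/(2\pi)$, and $2\pi<7$. This proves the first claim. The second follows from $E\hat G(\tau)\le\sum_j\min(1,B\tau^2/s_j^2)\le2BG(\tau)$ and $\hat G(\rho)\le4\hat G(\tau)$. $\square$

Let $\psi(x)=\min(x,\delta x^2)$.

**Lemma 3.** *W.h.p., for all $\mu$ with $\rho=\|\mu\|\ge\rho_0$ and every observation $X_i$ nearest to $\mu$,*
$$\sum_{j\ne i}\psi\{\rho/r_j(\mu)\}\le156B\delta\,G(\rho).$$

*Proof.* First take $\mu=X_i$ and condition on $X_i$. Write $x_j=\|X_i\|/\|X_j-X_i\|$, $\Psi_i=\sum_{j\ne i}\psi(x_j)$ and $G_i=G(\|X_i\|)$. By (C2), both $\sum_{j\ne i}Ex_j^2$ and $\sum_{j\ne i}Ex_j^\gamma$ are at most $BG_i$. In particular, $E\Psi_i\le B\delta G_i$.

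For independent centred variables, the inequality of Rosenthal (1970) states that
$$E\Big|\sum_jY_j\Big|^\gamma\le C\Big\{\sum_jE|Y_j|^\gamma+\Big(\sum_jEY_j^2\Big)^{\gamma/2}\Big\}.$$
Since $\psi(x)\le x$, it gives
$$P(\Psi_i>2B\delta G_i\mid X_i)\le\min\{1,C_\delta(G_i^{1-\gamma}+G_i^{-\gamma/2})\}\le C_\delta G_i^{-\gamma/2}.$$
Now $G_i\ge\min(1,\|X_i\|^2/s_i^2)\,G(s_i)$ and $G(s_i)\ge\max(i,N)/2$. Using (C2) once more,
$$P(\Psi_i>2B\delta G_i\text{ for some }i)\le C_\delta\sum_i\max(i,N)^{-\gamma/2}\le C_\delta N^{1-\gamma/2}\to0 .$$

Next consider a general $\mu$, with nearest observation $X_i$. There are two cases.

If $r_i(\mu)\le\rho/2$, then $\rho/2\le\|X_i\|\le3\rho/2$. Also $r_j(\mu)\ge\|X_j-X_i\|/2$, so $\rho/r_j(\mu)\le4x_j$. The sum is therefore at most $16\Psi_i\le32B\delta G_i\le72B\delta G(\rho)$.

If $r_i(\mu)>\rho/2$, then $\rho^2+\|X_j\|^2\le13r_j(\mu)^2$ for all $j$. The sum is then at most $13\delta\hat G(\rho)$, and Lemma 2 applies. $\square$

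Put $F_i(\mu)=\sum_{j\ne i}V_j(\mu)$ and $Q_i(\mu)=\sum_{j\ne i}r_j(\mu)^{-2}$. The next lemma is the key estimate.

**Lemma 4.** *Fix $\eta>0$. W.h.p., for all $\mu$ with $\rho=\|\mu\|\ge\rho_0$ and every observation $X_i$ nearest to $\mu$,*
$$\|F_i(\mu)\|\ge\frac{G(\rho)}{10\rho},\qquad Q_i(\mu)\le\eta^2\Big\{\frac{G(\rho)}{10\rho}\Big\}^2\le\eta^2\|F_i(\mu)\|^2.$$

*Proof.* Let $x_j=\rho/r_j(\mu)$. For $j\ne i$,
$$|\mu^TV_j(\mu)+f_\mu(X_j)|\le x_j\frac{\delta^2\tau^2}{r_j^2+\delta^2\tau^2}\le\psi(x_j),$$
while $|f_\mu(X_i)|\le\rho/(2\delta\tau)\le1/\delta$. Choose $\delta$ with $156B\delta\le\min(1/100,\eta/20)$. Since $G(\rho_0)\to\infty$, Lemmas 2 and 3 give, eventually,
$$-\mu^TF_i(\mu)\ge G(\rho)/7-1/\delta-G(\rho)/100\ge G(\rho)/8.\tag{5}$$
Finally, $x^2\le\psi(x)/\delta+\psi(x)^2$. Hence, eventually,
$$\rho^2Q_i(\mu)\le156B\,G(\rho)+\eta^2G(\rho)^2/400\le\eta^2G(\rho)^2/100.\qquad\square$$

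### B3: Proof of Theorem 1

*Roots outside $\mathcal B_0$.* Work on the event of Lemma 4 with $\eta\le1/20$, and suppose $\min_j\|X_j\|\ge2\rho_0$, as (3) allows. Put
$$\ell_i=\|X_i\|/G(\|X_i\|),\qquad\mathcal B_i=\mathbb B(X_i,40\ell_i).$$
We have $\ell_i/\|X_i\|\le1/G(\rho_0)\to0$. So $\mathcal B_i$ is disjoint from $\mathcal B_0$, and $\|\mu\|/G(\|\mu\|)=\{1+o(1)\}\ell_i$ uniformly in $i$ and $\mu\in\mathcal B_i$.

Lemma 4 at $\mu=X_i$ gives $\|X_j-X_i\|\ge10\ell_i/\eta\ge200\ell_i$ for $j\ne i$. Thus $X_i$ is the unique nearest observation throughout $\mathcal B_i$, and the balls are disjoint.

Let $m_i(\mu)=V\{F_i(\mu)\}$. On $\mathcal B_i$, Lemma 4 gives
$$0<\|m_i(\mu)\|\le11\ell_i,\qquad\|Dm_i(\mu)\|\le Q_i(\mu)/\|F_i(\mu)\|^2\le\eta^2.\tag{6}$$
Because $V$ is an odd involution, $S(\mu)=0$ is equivalent to $\mu=X_i+m_i(\mu)$. By (6), the right side is a contraction of $\mathcal B_i$ into itself. So $\mathcal B_i$ contains exactly one root $\zeta_i$.

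Conversely, let $\rho=\|\mu\|\ge\rho_0$ and let $X_i$ be nearest to $\mu$. Then
$$\|\mu-X_i\|\le3/\|F_i(\mu)\|\quad\Longrightarrow\quad\mu\in\mathcal B_i.\tag{7}$$
Indeed, the hypothesis gives $\|\mu-X_i\|\le30\rho/G(\rho)$. This implies $\|X_i\|/\rho=1+o(1)$, and so $\|\mu-X_i\|\le40\ell_i$. A root has $\|\mu-X_i\|=1/\|F_i(\mu)\|$. Therefore the $\zeta_i$ are the only roots outside $\mathcal B_0$.

At $\zeta_i$, the $i$th term of the Hessian has eigenvalues $\pm\|F_i(\zeta_i)\|^2$, exactly one of them negative. The remaining terms have total norm at most $\eta^2\|F_i(\zeta_i)\|^2$. Together with $W^{1/2}\rho_0\to\infty$, this proves (ii). By (6), $d_i\le11\ell_i$ and $\|\zeta_i-X_i-m_i(X_i)\|\le\eta^2d_i$. Since $\eta$ is arbitrary, (iii) follows.

*Roots in $\mathcal B_0$.* Let $\bar Q=EQ(0)$, so that $W\le\bar Q\le BW$ and $H\preceq\bar QI_p$. We claim that
$$\sup_{\mu\in\mathcal B_0}\big\{\|\nabla^2L(\mu)-H\|_{\rm op}+|Q(\mu)-\bar Q|\big\}=o_p(W).\tag{8}$$

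The identity $\|V(x-\mu)-V(x)\|=\|\mu\|/(\|x\|\|x-\mu\|)$ and (3) show that $V_j(\mu)$ differs from $V_j(0)$ by a relative error $o_p(1)$, uniformly in $j$ and $\mu\in\mathcal B_0$. Since $Q(0)=O_p(W)$, it suffices to treat $\mu=0$.

For independent elements $Z_j$ of a Hilbert space, symmetrization gives
$$E\Big\|\sum_j(Z_j-EZ_j)\Big\|^{\gamma/2}\le CE\Big(\sum_j\|Z_j\|^2\Big)^{\gamma/4}\le C\sum_jE\|Z_j\|^{\gamma/2}.$$
Apply this to $Z_j=\|X_j\|^{-2}$, and to $Z_j=V_j(0)V_j(0)^T$ with the Frobenius norm. By (3), the right side is $o(W^{\gamma/2})$ in both cases. This proves (8).

By (8) and Lemma 1, w.h.p. $\nabla^2L\succeq WI_p/6$ on $\mathcal B_0$. Also $ES(0)=0$ and $E\|S(0)\|^2=\bar Q$, so $\|S(0)\|=O_p(W^{1/2})=o_p(W\rho_0)$. On the boundary of $\mathcal B_0$ we then have
$$\mu^T\nabla L(\mu)\ge W\rho_0^2/6-\rho_0\|S(0)\|>0.$$
Hence the strictly convex function $L$ has exactly one critical point $\hat\theta$ in $\mathcal B_0$, and $\|\hat\theta\|\le6\|S(0)\|/W$. $\square$

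### B4: Proof of Theorem 2

For $\mu\in\mathcal B_0$,
$$S(\mu)=-\bar H_\mu(\mu-\hat\theta),\tag{9}$$
where $\bar H_\mu$ is the average of $\nabla^2L$ over the segment from $\hat\theta$ to $\mu$. Taking $\mu=0$ and using (8) and Lemma 1 proves (i).

One step of the iteration maps $\mu$ to $\mu+S(\mu)/Q(\mu)$. It therefore multiplies $\mu-\hat\theta$ by $I_p-\bar H_\mu/Q(\mu)$. By (8), w.h.p. the eigenvalues of $\bar H_\mu/Q(\mu)$ lie in $[1/(6B),3/2]$ for all $\mu\in\mathcal B_0$. Also, w.h.p., $\mu_0\in\mathbb B(\hat\theta,\rho_0/2)\subset\mathcal B_0$. This proves (ii).

Assume (C4). By (C2), the variables $s_j^2/\|X_j\|^2$ are uniformly integrable, so their means tend to one uniformly in $j$. For a unit vector $v$,
$$s_j^2E\{v^TV(X_j)\}^2\le16E(v^TX_j)^2/s_j^2+E\big(s_j^2\|X_j\|^{-2};\ \|X_j\|<s_j/2\big)\to0$$
uniformly in $j$ and $v$. Consequently,
$$\bar Q/W\to1,\qquad\|H/W-I_p\|_{\rm op}\to0.\tag{10}$$
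Furthermore,
$$E\Big\|S(0)-\sum_jX_j/s_j^2\Big\|^2=\sum_j(E\|X_j\|^{-2}-s_j^{-2})=o(W).$$
With (i), this gives the expansion in (iii).

Finally, expand $W^{-1}\|\sum_jX_j/s_j^2\|^2$. The variables $\|X_j\|^2/s_j^2$ are nonnegative, have mean one and tend to one in probability. They therefore converge in $L^1$, uniformly in $j$, and the diagonal part tends to one. The off-diagonal part has mean zero and variance at most $2\max_j\lambda_{\max}\{\operatorname{cov}(X_j)\}/s_j^2\to0$. $\square$

### B5: Proof of Theorem 3

We have $\|X_0\|=o_p(\rho_0)$. For $\rho=\|\mu\|\ge\rho_0$, the new point thus changes $F_i(\mu)$ by at most $2/\rho$ and $Q_i(\mu)$ by at most $4/\rho^2$. In view of the margin in (5) and the arbitrariness of $\eta$, Lemma 4 remains true with these terms included. Here $X_i$ is still the nearest of $X_1,\dots,X_n$. The first part of B3 then gives exactly $n$ roots outside $\mathcal B_0$, all of them saddle points.

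Inside $\mathcal B_0$, put $y=W^{1/2}(\mu-X_0)$ and $d=W^{1/2}(\hat\theta-X_0)$. By (8) and (10), $W^{-1/2}S(\mu)=d-y+R(y)$, where $R(d)=0$ and, for any fixed $\eta>0$, w.h.p. $\|DR\|\le\eta$. The enlarged equation is
$$y+V(y)=d+R(y).\tag{11}$$
Let $u=\|y+V(y)\|=\|y\|+\|y\|^{-1}\ge2$. Since $\|R(y)\|\le\eta(u+\|d\|)$, a solution satisfies $(1-\eta)u\le(1+\eta)\|d\|$. If $D<2$ and $\eta$ is small, there is no solution.

Let $D>2$ and $\mathcal Z=\mathbb B\{d,(D-2)/2\}$. W.h.p., $2+(D-2)/4\le\|z\|\le2D$ on $\mathcal Z$. For small $\eta$, the preceding bounds show that every solution has $y+V(y)\in\mathcal Z$. For $z\in\mathcal Z$, the equation $y+V(y)=z$ has exactly two solutions,
$$y_\pm(z)=\frac{\|z\|\pm(\|z\|^2-4)^{1/2}}2\cdot\frac z{\|z\|}.$$
Both have norm at most $2D$, so they correspond to points of $\mathcal B_0$. Their Lipschitz constants on $\mathcal Z$ depend only on $D$. For small $\eta$, each map $z\mapsto d+R\{y_\pm(z)\}$ is therefore a contraction of $\mathcal Z$ into itself. So (11) has exactly two solutions.

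Up to an error $\eta$, the rescaled Hessian has eigenvalue $1-\|y\|^{-2}$ once and $1+\|y\|^{-2}$ otherwise. Since $\|y_+\|>1>\|y_-\|$, with margins depending only on $D$, the first solution is a local minimum and the second is a saddle point.

For the last assertion, $W\|X_0\|^2\xrightarrow{p}c$ and $W\|\hat\theta\|^2\xrightarrow{p}1$. Given $\hat\theta$, the cross term $WX_0^T\hat\theta$ has mean zero and variance $o_p(1)$ by (C4). Hence $D^2=1+c$. Eventually $s_0<s_1$, so the enlarged sample has $N=s_0^2(W+s_0^{-2})=c+1$. $\square$

### B6: Proof of Theorem 4

Let $\mathcal C_i=\mathcal C\cap\mathcal B_i$ for $0\le i\le n$. At any root, $T=-Q<0$, so $\hat\theta\in\mathcal C_0$. If $\mu\in\mathcal C_0$, then (2), (8) and (9) give
$$(W/6)^2\|\mu-\hat\theta\|^2\le\|S(\mu)\|^2\le(1+K)Q(\mu)\le2(1+K)BW.$$
This bounds the diameter of $\mathcal C_0$.

Now let $\|\mu\|\ge\rho_0$, with nearest observation $X_i$. Write $x=\mu-X_i\ne0$ and $m=m_i(\mu)$. From $T=2V_i^TF_i+\|F_i\|^2-Q_i$ we obtain
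$$\|x\|^2\|m\|^2T(\mu)=\|x\|^2-2x^Tm-Q_i\|m\|^2\|x\|^2,\qquad0\le Q_i\|m\|^2\le\eta^2.\tag{12}$$
By (2), $c(\mu)\le K(2Q_i\|x\|^{-2}+Q_i^2)^{1/2}$. Put $K'=2K+1$. Then $\mu\in\mathcal C$ implies
$$\|x\|^2-2x^Tm\le K'\eta(\|x\|^2+\|x\|\|m\|).$$
If $K'\eta\le1/4$, this forces $\|x\|\le3\|m\|$, so $\mu\in\mathcal B_i$ by (7). Thus the $\mathcal C_i$ cover $\mathcal C$. The same inequality then gives $\|x-m\|^2\le(1+12K'\eta)\|m\|^2$. Conversely, if $\|x-m\|\le\|m\|$, then $T(\mu)\le0$ by (12), and $\mu\in\mathcal C$.

For $\mu\in\mathcal B_i$, put $u=\|\mu-\zeta_i\|$. By (6) and $\zeta_i-X_i=m_i(\zeta_i)$,
$$\big|\,\|x-m\|-u\,\big|\le\eta^2u,\qquad\big|\,\|m\|-d_i\,\big|\le\eta^2u .$$
Since $\mathbb B(\zeta_i,2d_i)\subset\mathcal B_i$, both inclusions follow when $\eta$ is small. Finally, $\mu=X_i+t\,m_i(X_i)$ has $\|x\|^2<2x^Tm$ for all small $t>0$. So $X_i$ lies in the closure of $\mathcal C_i$. $\square$

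### B7: Proof of Theorem 5

Changing the signs of the $\varepsilon_j$ preserves their joint law. It also preserves the distances $r_j(\theta)$, the deleted index and $c^-(\theta)$. Given the errors up to sign, $T^-(\theta)$ therefore has the distribution that defines $c^-(\theta)$. This proves the coverage statement.

Write $i=i(\mu)$ and $K_\alpha=\{2/\min(\alpha,1-\alpha)\}^{1/2}$. The randomized statistic has mean zero, so Chebyshev's inequality gives
$$|c^-(\mu)|\le K_\alpha\Big\|\sum_{j\ne i}V_jV_j^T\Big\|_F\le K_\alpha Q_i(\mu).\tag{13}$$
Outside $\mathcal B_0$, Lemma 4 yields
$$T^-=\|F_i\|^2-Q_i\ge(1-\eta^2)\|F_i\|^2>K_\alpha\eta^2\|F_i\|^2\ge c^-$$
for small $\eta$. Hence $\mathcal C^-\subset\mathcal B_0$ w.h.p.

On $\mathcal B_0$, (3) gives $\max_j\|V_j(\mu)\|=o_p(W^{1/2})$ uniformly. So $F_i=S+o_p(W^{1/2})$ and $Q_i=Q+o_p(W)$. Acceptance implies $\|F_i\|^2\le(1+K_\alpha)Q_i=O_p(W)$. By (9), it follows that $\|\mu-\hat\theta\|=O_p(W^{-1/2})$, uniformly on $\mathcal C^-$.

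Under (C4), (8) and (10) show that $\sum_jV_jV_j^T=(QI_p-\nabla^2L)/2$ has operator norm $o_p(W)$ on $\mathcal B_0$. Its trace is $Q=\{1+o_p(1)\}W$, so its Frobenius norm is $o_p(W)$. By (13), $c^-=o_p(W)$. Together with (9), this gives, uniformly on $\mathcal B_0$,
$$\frac{T^-(\mu)-c^-(\mu)}W=\big[\{1+o_p(1)\}W^{1/2}\|\mu-\hat\theta\|+o_p(1)\big]^2-1+o_p(1).$$
The two inclusions follow. $\square$
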